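\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{{\mathfrak M}}
\newcommand{\ccr}{{\mathfrak r}}
\newcommand{\N}{{\cal N}}
\newcommand{\T}{{\cal T}}
\newcommand{\C}{{\cal C}}
\newcommand{\G}{{\cal G}}
\newcommand{\J}{{\cal J}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{{\rm tr}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\law}{{\rm Law}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\II}{{\rm II}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Sharp accuracy of the $\chi^2$ goodness-of-fit test on manifolds}
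\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shapiro, Xie and Zhang showed that the least squares residual of a smooth manifold model has a $\chi^2$ limit when the model is fixed and the noise vanishes. For Gaussian noise we find the exact worst-case order of the error of this approximation, jointly in the sample size, the dimension, the codimension, the reach and the noncentrality. The upper bound holds in total variation, needs two derivatives only, and applies once the typical distance from the data to the true model point is a small constant fraction of the reach. The lower bound holds in Kolmogorov distance. For a correct model of dimension $\ccr$, codimension $k$ and reach $\tau$, with noise variance $\sigma^2/N$, the order is $\min\{1,\sigma^2\ccr^2/(N\tau^2\sqrt k)\}$. We also locate the threshold of validity in noisy completion of an $n\times n$ matrix of fixed rank. When the number $|\Omega|$ of randomly observed entries is much larger than $n\log n$, the test has asymptotically the nominal level if and only if $|\Omega|\gg n^{4/3}N^{-2/3}$. Otherwise it is conservative, and we compute its limiting level.
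\end{abstract}

\section{Introduction}

A standard way to check a model in statistics and signal processing is to fit it by least squares and to compare the residual with a $\chi^2$ quantile. For a linear model with Gaussian noise this test is exact. Shapiro, Xie and Zhang \cite[Theorem III.1]{sxz}, building on \cite{sha86,sxz19}, justify it for a model that is locally a $\C^2$ manifold of dimension $\ccr$ in $\bbr^m$. They prove that, as the sample size $N$ grows, the normalized squared residual converges in distribution to a noncentral $\chi^2$ variable with $k=m-\ccr$ degrees of freedom, and that the estimator and the residual vector are asymptotically normal.

That theorem keeps the manifold fixed and gives no rate. In its applications, such as choosing the rank of a matrix or a tensor, $m$ and $\ccr$ are large and $N$ is often equal to one. It is therefore important to know how large $N$ must be in comparison with the size and the curvature of the model.

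In this paper we answer this question for Gaussian noise. Let $\eta=\sigma/(\tau\sqrt N)$ be the ratio of the noise level to the reach $\tau$ of the manifold, and let $\delta$ be the noncentrality. Our main result states that, if $\eta^2(m+\delta)$ is below an absolute constant, then the worst-case distance between the law of the test statistic and $\chi^2_k(\delta)$ is
\begin{equation}\label{rate}
\min\left\{1,\ \frac{\eta\ccr\,(\sqrt\delta+\eta\ccr)}{\sqrt{k+\delta}}\right\}
\end{equation}
up to absolute constants, both in total variation and in Kolmogorov distance. The same bound controls the dependence between the statistic and the estimator. The proof does not expand the statistic. It conditions on the estimator, after which the residual is a log-concave perturbation of a normal vector, and it compares the lengths of the two vectors.

We then turn to noisy matrix completion, the first application in \cite{sxz}, and allow the dimension to grow with any $N\ge1$. We show that the statistic is a $\chi^2$ variable minus an explicit shift, up to smaller terms. For $N=1$ the shift is negligible only when the number of observed entries is much larger than $n^{4/3}$, although consistent estimation needs only slightly more than $n\log n$ entries \cite{klopp}.

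Curvature corrections to the $\chi^2$ and $F$ laws are classical in nonlinear regression \cite{beale,hw}. They are small-noise expansions for a fixed model, and they already indicate the order $1/N$ under the null hypothesis. The closest finite-sample work that we know is that of Andrews and Mikusheva \cite{am}, who use a curvature bound to dominate the null distribution of the same statistic. Klartag's inequality \cite{kl} gives a $\chi^2$ domination for zero sets of holomorphic maps. These results are one-sided, so they do not approximate the level or the power. The conditional density that we start from is known. It comes from Weyl's tube formula \cite{weyl}, was used for least squares by P\'azman \cite{paz}, and its log-concavity is discussed by Akopyan and Karasev \cite[Section 5]{ak}.

Our results also differ from general finite-sample versions of Wilks' theorem. Those of Spokoiny \cite{sp} and of Anastasiou and Reinert \cite{ar} cover many more likelihoods, but their errors are of order $N^{-1/2}$ under the null hypothesis. In \cite{ar} the bound concerns smooth test functions and uses third derivatives. Logistic regression is treated in \cite{cpz}. For {\em convex} models, normal approximations to the squared distance and to the likelihood ratio are given in \cite{gnp,hss}. We are not aware of an earlier matching pair of bounds for manifolds.

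For matrix completion in growing dimension, inference on the entries is developed in \cite{cfmy}. Residual degrees of freedom for fully observed matrices are studied in \cite{pp}, and second-order expansions of regularized estimators under restricted isometry in \cite{ho}. The statistic of \cite{sxz} involves the global infimum over all matrices of a given rank, with no penalty or incoherence constraint. To control it we borrow the counting of sign patterns from \cite{saj} and the use of the spectral gap of the sampling graph from \cite{kmo}.

Section \ref{sec-back} collects the geometric notions. Section \ref{sec-test} states the main theorem and its optimality. Section \ref{sec-appl} deals with matrix completion, and Section \ref{sec-conc} concludes. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the cardinality of a finite set, $\langle\cdot,\cdot\rangle$ for the corresponding scalar product, and $\|\cdot\|$ for the operator norm. The total variation distance is $\tv$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in matrix completion.

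\section{Background}\label{sec-back}

Let $\cM\subset\bbr^m$ be a nonempty closed set. (Passing to the closure of a model does not change the distance to it.) For $\hat y\in\bbr^m$ we consider the problem
\begin{equation}\label{ls}
\min_{x\in\cM}|\hat y-x|^2 .
\end{equation}
Suppose that near $x$ the set $\cM$ is a $\C^2$ manifold of dimension $\ccr$, where $1\le\ccr<m$, and put $k:=m-\ccr$. Let $\T_x$ be the tangent space and $P_x$ the orthogonal projection onto it. Near $x$ the manifold consists of points $x+u+\frac12\II_x(u,u)+o(|u|^2)$, $u\in\T_x$, where the second fundamental form $\II_x$ takes values in $\T_x^\perp$. For $v\in\T_x^\perp$, the symmetric operator $A_x(v)$ on $\T_x$ and the mean curvature vector $H_x\in\T_x^\perp$ are defined by
\[
\langle u,A_x(v)u'\rangle=\langle v,\II_x(u,u')\rangle,\qquad \langle H_x,v\rangle=\tr A_x(v).
\]
The possible residuals at $x$ form the set
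\begin{equation}\label{cell}
C_x:=\{v\in\T_x^\perp:\ 2\langle v,x'-x\rangle\le|x'-x|^2\ \text{ for all }x'\in\cM\}.
\end{equation}
Indeed, $x$ solves \eqref{ls} exactly when $\hat y-x\in C_x$. The set $C_x$ is closed and convex, and contains $0$.

\begin{definition}[Smoothness at scale $\tau$]\label{def-scale}
We call $\cM$ {\em smooth at scale $\tau$} at a point $x_*\in\cM$ if $\cM_\tau:=\{x\in\cM:|x-x_*|<\tau\}$ is a $\C^2$ manifold of dimension $\ccr$ and, for all $x\in\cM_\tau$ and $x'\in\cM$,
\begin{equation}\label{reach}
|(I-P_x)(x'-x)|\le\frac{|x'-x|^2}{2\tau},\qquad \|P_x-P_{x_*}\|\le\frac{|x-x_*|}{\tau}.
\end{equation}
\end{definition}

\begin{remark}\label{rem-scale}
A closed $\C^2$ submanifold has {\em reach} at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point on it. Such a manifold satisfies \eqref{reach} everywhere; see \cite[Theorem 4.18]{fed} for the first inequality and \cite{blw} for the second. Definition \ref{def-scale} also permits singularities away from $x_*$. If $\cM$ is merely a $\C^2$ manifold near $x_0$, as in \cite{sxz}, then one value of $\tau>0$ works for all $x_*\in\cM$ near $x_0$. This follows from Taylor's formula, since the first inequality is trivial for $|x'-x|\ge2\tau$.
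\end{remark}

Letting $x'\to x$ in \eqref{reach} gives $|\II_x(u,u)|\le|u|^2/\tau$. From this, \eqref{cell} and \eqref{reach}, we have for $x\in\cM_\tau$
\begin{equation}\label{curv}
\|A_x(v)\|\le|v|/\tau,\qquad |H_x|\le\ccr/\tau,\qquad \{v\in\T_x^\perp:|v|\le\tau\}\subset C_x .
\end{equation}

\section{Test statistics on manifolds}\label{sec-test}

We observe
\begin{equation}\label{model}
\hat y=\mu+\e,\qquad \e\sim\N(0,s^2I_m),\qquad s:=\sigma N^{-1/2},
\end{equation}
where $\mu$ need not belong to $\cM$. Let $\hat x$ solve \eqref{ls}, let $e:=\hat y-\hat x$, and let $x_*$ be a point of $\cM$ nearest to $\mu$. The test statistic and the noncentrality are
\[
T_N:=s^{-2}|e|^2,\qquad \delta:=s^{-2}|\mu-x_*|^2 .
\]

\subsection{Conditional law of the residual}

We begin with an exact description of the residual given the estimator (cf.\ \cite{weyl,paz,ak}).

\begin{proposition}\label{pr-cond}
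The solution $\hat x$ is almost surely unique. Let $\cM_0$ be a relatively open subset of $\cM$ that is a $\C^2$ manifold of dimension $\ccr$. Given $\hat x=x\in\cM_0$, the residual $e$ has a density on $\T_x^\perp$ proportional to
\[
\exp\left\{-\frac{|v-a_x|^2}{2s^2}-\varphi_x(v)\right\},\qquad a_x:=(I-P_x)(\mu-x)-s^2H_x .
\]
Here $\varphi_x(v):=-\log\det(I-A_x(v))-\tr A_x(v)$ for $v\in C_x$, and $\varphi_x(v):=+\infty$ otherwise. The function $\varphi_x$ is nonnegative, convex and lower semicontinuous, and $\varphi_x(0)=0$.
\end{proposition}

The next inequality is our main tool. Because of the factor $k^{-1/2}$, it can be useful even when the perturbed vector is far from normal in total variation.

\begin{proposition}\label{pr-rad}
Let $\varphi:\bbr^k\to[0,\infty]$ be convex and lower semicontinuous with $\varphi(0)=0$. Let $a\in\bbr^k$ and $\zeta\sim\N(0,I_k)$, and suppose that
\[
\Lambda:=-2\log\E\exp\{-\tfrac12\varphi(2a+2\zeta)\}<\infty .
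\]
Let $Y$ have density proportional to $\exp\{-|v-a|^2/2-\varphi(v)\}$, and let $K$ be the relative entropy of its law with respect to $\N(a,I_k)$. Then $K\le\Lambda$ and
\[
\tv\big(\law(|Y|^2),\chi^2_k(|a|^2)\big)\le\min\left\{\sqrt K,\ C\,\frac{\Lambda+|a|\sqrt K}{\sqrt k}\right\}.
\]
\end{proposition}

\subsection{Accuracy of the $\chi^2$ approximation}

The two propositions use no bound on the curvature. Combining them with Definition \ref{def-scale} gives the main result.

\begin{theorem}[Finite-sample distribution of the test statistic]\label{th-main}
There are absolute constants $c_0,C>0$ with the following property. Suppose that $\cM$ is smooth at scale $\tau$ at $x_*$, and that $\eta:=\sigma/(\tau\sqrt N)$ satisfies
\begin{equation}\label{range}
\eta^2(m+\delta)\le c_0 .
\end{equation}
Put $P:=P_{x_*}$. Then:
\begin{itemize}
\item[\rm (i)] Problem \eqref{ls} has a unique solution with probability one.
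\item[\rm (ii)] The statistic is approximately $\chi^2_k(\delta)$ and approximately independent of the estimator:
\begin{equation}\label{main}
\tv\big(\law(\hat x,T_N),\ \law(\hat x)\otimes\chi_k^2(\delta)\big)\le C\,\frac{\eta\ccr\,(\sqrt\delta+\eta\ccr)}{\sqrt{k+\delta}} .
\end{equation}
\item[\rm (iii)] The estimator and the residual are approximately linear in the noise:
\begin{equation}\label{lin}
\E|\hat x-x_*-P\e|^2=\E|e-(\mu-x_*)-(I-P)\e|^2\le Cs^2\eta^2\ccr(\ccr+\delta).
\end{equation}
\end{itemize}
\end{theorem}

Both bounds have the right order throughout the range \eqref{range}.

\begin{theorem}[Optimality]\label{th-low}
If $c_0$ is small enough, there is an absolute $c>0$ with the following property. For all $\ccr,k\ge1$, $\delta\ge0$ and $s,\tau>0$ satisfying \eqref{range}, there exist a connected closed submanifold $\cM\subset\bbr^m$ of dimension $\ccr$ and reach $\tau$, and a mean $\mu$ with noncentrality $\delta$, such that
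\[
\sup_t\big|\PP(T_N>t)-\PP(\chi^2_k(\delta)>t)\big|\ge c\min\left\{1,\frac{\eta\ccr\,(\sqrt\delta+\eta\ccr)}{\sqrt{k+\delta}}\right\}
\]
and $\E|\hat x-x_*-P\e|^2\ge cs^2\eta^2\ccr(\ccr+\delta)$.
\end{theorem}

\begin{remark}
Fix $\cM$ and take $\mu=x_0+N^{-1/2}\gamma$, with $\cM$ a $\C^2$ manifold near $x_0$. By Remark \ref{rem-scale}, Theorem \ref{th-main} applies for large $N$. Moreover $P\to P_{x_0}$, $N^{1/2}(x_*-x_0)\to P_{x_0}\gamma$ and $\delta\to\sigma^{-2}|(I-P_{x_0})\gamma|^2$. For Gaussian noise we thus recover all four assertions of \cite[Theorem III.1]{sxz}, under the same geometric hypothesis. The error in \eqref{main} is $O(N^{-1})$ for $\gamma=0$ and $O(N^{-1/2})$ in general.
\end{remark}

\begin{remark}
Let $\delta=0$, fix $\sigma$ and $\tau$, and let the dimensions vary subject to \eqref{range}. Then the $\chi^2$ law holds uniformly over manifolds of reach $\tau$ if and only if $N\gg\ccr^2/\sqrt k$. The linearization error \eqref{lin} is uniformly $o(s^2)$ if and only if $N\gg\ccr^2$. Hence the test remains accurate well after the linearization of the estimator has failed.
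\end{remark}

\begin{remark}
A condition like \eqref{range} is needed even without curvature. Let $\cM=\bbr^\ccr\times\Gamma$, where $\Gamma$ is a maximal $2\tau$-separated subset of $\bbr^k$. This manifold has reach at least $\tau$, and $T_N\le4/\eta^2$ for all data. If $\eta^2k\ge4$, then $T_N$ never exceeds $k$.
\end{remark}

\begin{remark}
Suppose that $\sigma^2$ is estimated from replications by $\hat\sigma^2$, independent of $\hat y$, with $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$. Dividing by an independent variable does not increase total variation distance. So the bound \eqref{main} also holds for $\sigma^2T_N/(k\hat\sigma^2)$ and the noncentral law $F_{k,\nu}(\delta)$.
\end{remark}

\section{Application to noisy matrix completion}\label{sec-appl}

Condition \eqref{range} asks the whole noise vector to be shorter than $\tau$. For matrix completion we dispense with this condition by an argument that uses the structure of the model.

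Fix $r\ge1$, $L\ge1$ and $\sigma>0$, and let $n\to\infty$. We assume the following.
\begin{itemize}
\item[(A)] The matrix $X^*\in\bbr^{n\times n}$ has rank $r$, entries $|X^*_{ij}|\le L$, and singular values $\lambda_1\ge\dots\ge\lambda_r\ge n/L$.
\item[(B)] Each pair $(i,j)$ belongs to $\Omega$ independently with probability $p=p_n$, and $np/\log n\to\infty$. For $(i,j)\in\Omega$ we observe $\hat Y_{ij}=X^*_{ij}+\e_{ij}$. The $\e_{ij}\sim\N(0,\sigma^2/N)$ are independent of each other and of $\Omega$, and $N=N_n\ge1$ is arbitrary.
\end{itemize}
The test of \cite{sxz19,sxz} compares
\[
T_N=\frac N{\sigma^2}\inf_{\rank X\le r}F(X),\qquad F(X):=\sum_{(i,j)\in\Omega}(\hat Y_{ij}-X_{ij})^2,
\]
with the upper $\alpha$-quantile of $\chi^2_k$, where $k=|\Omega|-r(2n-r)$ and $0<\alpha<1$. Define
\[
\kappa:=\frac{\sigma^2n^2}{Np}\sum_{l=1}^r\lambda_l^{-2},
\]
which is of order $1/(Np)$.

\begin{theorem}[Threshold for matrix completion]\label{th-mc}
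Under Assumptions (A) and (B):
\begin{itemize}
\item[\rm (i)] There are random variables $S_n$ whose conditional law given $\Omega$ is $\chi^2_k$, with probability tending to one, such that
\[
T_N=S_n-(1+o_p(1))\kappa+O_p(\sqrt\kappa).
\]
\item[\rm (ii)] If $\kappa/(n\sqrt{2p})\to\ell\in[0,\infty]$, then the rejection probability tends to $1-\Phi(z_\alpha+\ell)$. Here $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.
\item[\rm (iii)] The rejection probability tends to $\alpha$ if and only if $Nnp^{3/2}\to\infty$.
\end{itemize}
\end{theorem}

Since $|\Omega|$ is close to $n^2p$, the condition in (iii) reads $|\Omega|\gg n^{4/3}N^{-2/3}$. Above this threshold the test is justified, even with a single observation per entry. Far below it, the $p$-value at the true rank tends to one. If $\ell$ is finite, adding $\kappa$ to $T_N$ restores the nominal level.

\section{Conclusions}\label{sec-conc}

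We have replaced the $\chi^2$ limit for manifold models by a finite-sample approximation whose error \eqref{rate} is optimal in all of its parameters, and we have found the sampling threshold for the rank test in matrix completion. Our noise is exactly Gaussian, whereas the limit theorem in \cite{sxz} allows asymptotically Gaussian noise, and our constants are not optimized. Other noise distributions remain to be studied, as do growing rank and the power of the test in matrix completion.

\section{Appendix}

\noindent{\bf Proof of Proposition \ref{pr-cond}}
The squared distance to $\cM$ is locally Lipschitz, hence differentiable almost everywhere. At a point $y$ of differentiability its gradient equals $2(y-x)$ for every nearest point $x$, so the nearest point is unique.

The map $(x,v)\mapsto x+v$ is $\C^1$ on the normal bundle of $\cM_0$. Its Jacobian with respect to $dv\,d{\rm vol}(x)$ is $|\det(I-A_x(v))|$. For $v\in C_x$, second-order optimality gives $A_x(v)\preceq I$. By the area formula and the uniqueness just proved, $(\hat x,e)$ has on $\{\hat x\in\cM_0\}$ the density
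\[
(2\pi s^2)^{-m/2}\exp\{-|x+v-\mu|^2/(2s^2)\}\,\det(I-A_x(v))\,{\bf 1}\{v\in C_x\}.
\]
The product of the last two factors is $\exp\{-\langle H_x,v\rangle-\varphi_x(v)\}$. Completing the square in $v$ gives the stated density. The properties of $\varphi_x$ hold because $C_x$ is closed and convex, $A_x$ is linear, $-\log\det$ is convex and lower semicontinuous on positive semidefinite matrices, and $-\log(1-t)\ge t$. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{pr-rad}}
The envelopes $\varphi_j(v):=\inf_w\{\varphi(w)+j|v-w|^2\}$ are nonnegative and convex, vanish at $0$, have Lipschitz gradients, and increase to $\varphi$. Their values of $\Lambda$ do not exceed that of $\varphi$. Since $\varphi(v)\le\varphi(2v)/2$, the normalizing constants $\E e^{-\varphi_j(a+\zeta)}$ are at least $e^{-\Lambda/2}$. So the densities with respect to $\N(a,I_k)$ converge boundedly, and the laws and their relative entropies converge. We may therefore assume that $\varphi$ is finite with Lipschitz gradient. Note that $\langle v,\nabla\varphi(v)\rangle\ge\varphi(v)\ge0$.

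{\em Step 1: the radial derivative of $\varphi$.}
For $t>0$ let $\Psi(t):=\log\E\exp\{-t\varphi((a+\zeta)/t)\}\le0$. The function $t\varphi(v/t)$ is jointly convex in $(t,v)$, and marginals of log-concave functions are log-concave \cite{prek}. Hence $\Psi$ is concave. Direct computation gives
\[
\Psi'(1)=\E[\langle Y,\nabla\varphi(Y)\rangle-\varphi(Y)],\qquad K=-\E\varphi(Y)-\Psi(1),\qquad \Lambda=-2\Psi(1/2).
\]
As $\Psi'(1)\le2\Psi(1)-2\Psi(1/2)$, we obtain
\begin{equation}\label{virial}
\E\langle Y,\nabla\varphi(Y)\rangle+K=\Psi'(1)-\Psi(1)\le\Psi(1)+\Lambda\le\Lambda .
\end{equation}
In particular $K\le\Lambda$. Pinsker's inequality gives the bound $\sqrt K$, which proves the proposition when $|a|^2>k$. Assume from now on that $|a|^2\le k$. Integration by parts gives $\E\langle Y,Y-a+\nabla\varphi(Y)\rangle=k$. Thus $\E|Y|^2\le k+|a|(\E|Y|^2)^{1/2}$, and $\E|Y|^2\le4k$.

{\em Step 2: the tails of $R:=|a+\zeta|$.}
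Let $\theta$ be uniform on the unit sphere of $\bbr^k$, and put $G(z):=\log\E e^{z\theta_1}$. The product formula for Bessel functions \cite[Chapter XV]{wat} gives
\[
G(z)=\sum_{i\ge1}\log(1+z^2/j_i^2),\qquad \sum_{i\ge1}2j_i^{-2}=G''(0)=1/k,
\]
where the $j_i$ are the positive zeros of $J_{k/2-1}$. Consequently $G''\le1/k$, and $G'(z)/z$ decreases for $z>0$. The density $q$ of $R$ is proportional to $t^{k-1}\exp\{-t^2/2+G(t|a|)\}$. The derivative of $\log(tq(t))$ with respect to $\log t$ is therefore
\[
\psi(t)=k-t^2+t|a|G'(t|a|).
\]
This function goes from $k$ to $-\infty$, so it has a zero $t_0$. Since $(\psi(t)-k)/t^2$ is nonincreasing, $\psi(t)\le k(1-t^2/t_0^2)$ for $t\ge t_0$, and the reverse inequality holds for $t\le t_0$. Thus $\psi(t)$ has the sign of $t_0-t$, and $|\psi(t)|\ge\frac k2\min\{|\log(t/t_0)|,1\}$. Put $\bar q(t):=\PP(R<t)$ for $t<t_0$ and $\bar q(t):=\PP(R>t)$ for $t\ge t_0$. Integrating away from $t_0$ in the variable $\log t$, we get
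\begin{equation}\label{tail}
\bar q(t)\le tq(t)\int_0^\infty e^{-k\min\{z^2,z\}/4}\,dz\le Ck^{-1/2}\,tq(t).
\end{equation}

{\em Step 3: the likelihood ratio of the lengths.}
Let $\nu_t$ and $\tilde\nu_t$ be the conditional laws of the directions of $a+\zeta$ and of $Y$, given that the length is $t$. The density of $\nu_t$ with respect to the uniform law is $\exp\{t\langle a,\theta\rangle-G(t|a|)\}$. The density of $|Y|$ is $fq$, where $f(t)=e^{-\Psi(1)}\int e^{-\varphi(t\theta)}d\nu_t(\theta)$. Differentiation gives
\begin{equation}\label{score}
\frac{f'(t)}{f(t)}=\int\langle a,\theta\rangle\,d(\tilde\nu_t-\nu_t)-\int\langle\theta,\nabla\varphi(t\theta)\rangle\,d\tilde\nu_t .
\end{equation}
Let $K_t$ be the relative entropy of $\tilde\nu_t$ with respect to $\nu_t$. By the chain rule, $\E K_{|Y|}\le K$. Under $\nu_t$, the cumulant generating function of $\langle a,\theta\rangle$ is $z\mapsto G((t+z)|a|)-G(t|a|)$, whose second derivative is at most $|a|^2/k$. The variational formula for relative entropy then bounds the absolute value of the first integral in \eqref{score} by $|a|\sqrt{2K_t/k}$. Using $\int fq=1$, Fubini's theorem, \eqref{tail}, \eqref{score} and the Cauchy--Schwarz inequality, we find
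\begin{align*}
\frac12\int|f-1|q&\le\int|f-f(t_0)|q\le\int|f'|\bar q\le\frac C{\sqrt k}\int t|f'(t)|q(t)\,dt\\
&\le\frac C{\sqrt k}\Big(|a|\sqrt{2K\,\E|Y|^2/k}+\E\langle Y,\nabla\varphi(Y)\rangle\Big).
\end{align*}
The conclusion follows from \eqref{virial} and $\E|Y|^2\le4k$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th-main}}
Part (i) is contained in Proposition \ref{pr-cond}. Rescale so that $s=1$ and $\tau=1/\eta$. Take $c_0\le200^{-2}$, so that $\sqrt m$ and $\sqrt\delta$ are at most $\tau/200$. Put $\beta:=\eta\ccr$, $\gamma:=\mu-x_*$ and $w:=\hat x-x_*$. Then $P\gamma=0$ and $|\gamma|^2=\delta$.

{\em Step 1: localization.}
The event ${\cal A}:=\{|\e|\le\tau/100\}$ satisfies $\PP({\cal A}^c)\le e^{-c\tau^2}$ by Gaussian concentration. From $|\hat y-\hat x|\le|\hat y-x_*|$ and \eqref{reach},
\[
|w|^2\le2\langle\gamma+\e,w\rangle\le2|P\e||w|+\eta(\sqrt\delta+|\e|)|w|^2 .
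\]
Hence $|w|\le4|P\e|$ on ${\cal A}$, and ${\cal A}\subset{\cal B}:=\{|w|\le\tau/25\}$. Splitting ${\cal B}$ into ${\cal A}$ and ${\cal B}\setminus{\cal A}$ gives
\begin{equation}\label{mom}
\E[|w|^l;{\cal B}]\le C\ccr^{l/2}\quad(l=2,4,6),\qquad \PP({\cal B}^c)\le e^{-c\tau^2}\le C\eta^3\le\frac{C\beta^2}{\sqrt{k+\delta}} .
\end{equation}

In Steps 2--4 we condition on $\hat x=x$, where $D:=|x-x_*|\le\tau/25$, and omit the subscript from $a_x$, $A_x$ and $\varphi_x$.

{\em Step 2: the vector $a$.}
By \eqref{reach}, $|P_x\gamma|\le\eta D\sqrt\delta$. Therefore
\[
0\le\sqrt\delta-|(I-P_x)\gamma|\le\sqrt\delta\,\eta^2D^2\le\eta D^2 .
\]
Also $|(I-P_x)(x_*-x)|\le\eta D^2/2$ and $|H_x|\le\beta$. It follows that
\begin{equation}\label{center}
\big||a|-\sqrt\delta\big|\le b:=\beta+2\eta D^2,\qquad |a|\le\tau/100 .
\end{equation}

{\em Step 3: the quantities $\Lambda$ and $K$.}
For $|v|\le\tau/2$, \eqref{curv} shows that $v$ is interior to $C_x$ in $\T_x^\perp$ and that $\|A(v)\|\le1/2$. For such $v$ and any $z\in\T_x^\perp$,
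\begin{align}
\varphi(v)&\le|A(v)|^2,\nonumber\\
|\langle\nabla\varphi(v),z\rangle|&=\big|\tr\big[\{(I-A(v))^{-1}-I\}A(z)\big]\big|\le\beta|z|,\label{der}\\
\langle z,\nabla^2\varphi(v)z\rangle&=\tr\big[\{(I-A(v))^{-1}A(z)\}^2\big]\le4|A(z)|^2 .\nonumber
\end{align}
Let $\zeta$ be standard normal on $\T_x^\perp$. By \eqref{curv}, each of the $\ccr^2$ entries of $A(\zeta)$ has variance at most $\eta^2$. Thus $\E|A(\zeta)|^2\le\beta^2$. Also $|A(a)|^2\le\ccr\eta^2|a|^2\le\beta|a|$. The event ${\cal D}:=\{|\zeta|\le\tau/8\}$ has $\PP({\cal D}^c)\le\min\{1/2,C\eta^2\}$, and on it $|2a+2\zeta|\le\tau/2$. Restricting the expectation to ${\cal D}$ and using Jensen's inequality,
\[
\Lambda\le-2\log\PP({\cal D})+\E[\varphi(2a+2\zeta)\mid{\cal D}]\le C(\beta^2+\beta|a|).
\]
Next let $g:=\nabla\varphi(a)$ and $\tilde\varphi(v):=\varphi(v)-\varphi(a)-\langle g,v-a\rangle\ge0$. By \eqref{der}, $|g|\le\beta$, and $\tilde\varphi(a+\zeta)\le2|A(\zeta)|^2$ on ${\cal D}$. Let $Y$ have the conditional law of $e$. The variational formula gives $|\E Y-a|\le\sqrt{2K}$. Since $\E[\zeta\mid{\cal D}]=0$, the same use of Jensen's inequality yields
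\[
K=-\E[\langle g,Y-a\rangle+\tilde\varphi(Y)]-\log\E e^{-\langle g,\zeta\rangle-\tilde\varphi(a+\zeta)}\le\beta\sqrt{2K}+C\beta^2 .
\]
As $K\le\Lambda<\infty$, we conclude that $K\le C\beta^2$.

{\em Step 4: the conditional bound.}
Use the first bound of Proposition \ref{pr-rad} if $\delta>k$, and the second otherwise. With \eqref{center} and $\beta\le b$, this gives
\begin{equation}\label{condtv}
\tv\big(\law(T_N\mid\hat x=x),\chi^2_k(|a|^2)\big)\le C\,b(b+\sqrt\delta)/\sqrt{k+\delta}.
\end{equation}
To change the noncentrality, we claim that for all $\lambda\ge0$,
\begin{equation}\label{nc}
\tv\big(\chi^2_k(\lambda),\chi^2_k(\delta)\big)\le|\lambda-\delta|\min\{(8k)^{-1/2},(2\pi\delta)^{-1/2}\}\le\frac{|\lambda-\delta|}{\sqrt{k+\delta}} .
\end{equation}
Let $q_l$ be the density of $\chi^2_l$. By the Poisson mixture representation, the derivative in $\lambda$ of the density of $\chi^2_k(\lambda)$ is a mixture of the functions $(q_{l+2}-q_l)/2$ with $l\ge k$. Moreover $\int|q_{l+2}-q_l|=\E|\chi^2_l/l-1|\le\sqrt{2/k}$. This gives the first term of the minimum. The second follows from the bound $|\sqrt\lambda-\sqrt\delta|/\sqrt{2\pi}$ for a shift of a normal vector.

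Since $||a|^2-\delta|\le b(b+2\sqrt\delta)$, \eqref{nc} shows that \eqref{condtv} remains true with $\chi^2_k(\delta)$ in place of $\chi^2_k(|a|^2)$.

{\em Step 5: integration.}
The left side of \eqref{main} equals $\E\,\tv(\law(T_N\mid\hat x),\chi^2_k(\delta))$. By \eqref{mom}, $\E[b^2;{\cal B}]\le C\beta^2$. Together with Step 4 and the bound on $\PP({\cal B}^c)$, this proves (ii).

The identity $w+e=\gamma+\e$ gives the equality in \eqref{lin}, and also $w-P\e=(I-P)w-Pe$. Here $|(I-P)w|\le\eta|w|^2/2$. Given $\hat x=x$ as above, $Pe=P(I-P_x)e$, and $P(I-P_x)$ has rank at most $\ccr$ and norm at most $\eta D$. The conditional mean of $e$ has length at most $|a|+\sqrt{2K}\le\sqrt\delta+Cb$. Its conditional covariance is at most $I$, because a log-concave factor cannot increase the covariance of a normal law \cite{bl}. Hence on ${\cal B}$,
\[
\E\big[|w-P\e|^2\mid\hat x\big]\le C\eta^2|w|^2\,(|w|^2+\ccr+\delta+b^2).
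\]
By \eqref{mom} and $\beta^2\le\ccr$, the integral over ${\cal B}$ is at most $C\eta^2\ccr(\ccr+\delta)$. We always have $|w-P\e|\le3(\sqrt\delta+|\e|)$, so ${\cal B}^c$ contributes at most $C\tau^2e^{-c\tau^2}\le C\eta^2$. This proves (iii). \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th-low}}
Again take $s=1$. Put $(j,h):=(\ccr,\sqrt\delta)$ if $\ccr\ge3$, and $(j,h):=(1,-\sqrt\delta)$ if $\ccr\le2$. Let
\[
\cM:=\{x\in\bbr^{j+1}:|x|=\tau\}\times\bbr^{\ccr-j}\times\{0\}^{k-1},\qquad \mu:=(\tau+h,0,\dots,0).
\]
Let $Z:=\e_1$, $S:=\e_2^2+\dots+\e_{j+1}^2$, $\xi_0:=h+Z$ and $\xi:=\sqrt{(\tau+\xi_0)^2+S}-\tau$. Then $T_N=\xi^2+Q$, where $Q\sim\chi^2_{k-1}$ is independent of $(Z,S)$, while $T^0:=\xi_0^2+Q\sim\chi^2_k(\delta)$. Set
\[
\Delta:=\xi^2-\xi_0^2,\qquad B:=\eta j(\sqrt\delta+\eta j)\ge\tfrac14\eta\ccr(\sqrt\delta+\eta\ccr).
\]

{\em Step 1: expansion of $\Delta$.}
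If $|\xi_0|\le\tau/2$, then
\begin{equation}\label{xi}
\xi-\xi_0=\frac S{\sqrt{(\tau+\xi_0)^2+S}+\tau+\xi_0}=\frac{\eta S}2\Big(1-\eta\xi_0+O\big(\eta^2(\xi_0^2+S)\big)\Big),
\end{equation}
and $0\le\xi-\xi_0\le\eta S$. Hence
\[
\Delta=\eta S\xi_0-\eta^2S\xi_0^2+\tfrac14\eta^2S^2+{\cal R},\qquad |{\cal R}|\le C(\eta^3S|\xi_0|^3+\eta^3S^2|\xi_0|+\eta^4S^3).
\]
Define ${\cal R}$ by the same identity when $|\xi_0|>\tau/2$. That event has probability at most $e^{-c\tau^2}$, and $\E{\cal R}^4$ is bounded by a polynomial in $\tau$. With \eqref{range} we get $(\E{\cal R}^2)^{1/2}\le C\sqrt{c_0}B$. Also $\eta^2j\delta\le\sqrt{c_0}B$. Therefore
\[
\E\Delta=\eta jh+\tfrac14\eta^2j(j-2)+O(\sqrt{c_0}B).
\]
By the choice of $(j,h)$ the two main terms do not have opposite signs, so $|\E\Delta|\ge B/20$ for small $c_0$. The expansion also shows that $\Delta':=\Delta-\eta SZ$ satisfies $\E\Delta'^2\le CB^2$. Hence $|\E\Delta|\le CB$ and $\E\Delta^2\le CB(1+B)$.

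{\em Step 2: Fourier transform.}
Let $\omega:=c_1/(\sqrt{k+\delta}+B)$, with $c_1\in(0,1)$ to be chosen. For $0<|u|\le\omega$ put $\Theta:=e^{iu(\xi_0^2-\delta)}=e^{iu(2hZ+Z^2)}$. Then $\E|\Theta-1|^2\le Cc_1^2$. By symmetry of $Z$,
\[
|\E Z\Theta|=|\E[Z\sin(2uhZ)e^{iuZ^2}]|\le2\omega\sqrt\delta .
\]
It follows that
\[
\E\Big[\Theta\,\frac{e^{iu\Delta}-1}{iu}\Big]=\E\Delta+\eta j\,\E Z\Theta+\E[(\Theta-1)\Delta']+O(\omega\E\Delta^2)=\E\Delta+O(c_1B).
\]
Let $g(t):=\PP(T_N>t+k+\delta)-\PP(T^0>t+k+\delta)$. Its Fourier transform $\hat g(u)=\int e^{iut}g(t)dt$ is the left side of the last display multiplied by $\E e^{iu(Q-k)}=1+O(c_1)$. So $|\hat g(u)-\E\Delta|\le B/40$ for $|u|\le\omega$, if $c_1$ is a small absolute constant. Since the Fej\'er kernel is a probability density,
\[
\sup_t|g(t)|\ge\frac1{2\pi}\left|\int_{-\omega}^\omega\Big(1-\frac{|u|}\omega\Big)\hat g(u)\,du\right|\ge\frac{\omega B}{80\pi}\ge c\min\Big\{1,\frac B{\sqrt{k+\delta}}\Big\}.
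\]

{\em Step 3: the estimator.}
Radial projection onto the sphere gives
\[
|\hat x-x_*-P\e|^2=\frac{\tau^2(\xi-\xi_0)^2+\xi^2S}{(\tau+\xi)^2}.
\]
On $\{|\e|\le\tau/100\}$ we have $\tau+\xi\le2\tau$, $S\le\tau^2$, and $\xi-\xi_0\ge c\eta S$ by \eqref{xi}. There the right side is at least $c\eta^2(S^2+\xi_0^2S)$. The complement of this event has probability at most $10^4c_0$. For small $c_0$, the Cauchy--Schwarz inequality shows that the expectation is at least $c\eta^2j(j+\delta)$. \hfill$\square$

\medskip
\noindent{\bf Preparation for the proof of Theorem \ref{th-mc}}
From now on constants may depend on $r,L,\sigma$. Put $d:=np$ and recall that $s\le\sigma$. Write $i\sim j$ if $(i,j)\in\Omega$, and let $P_\Omega$ set the unobserved entries to zero. Factor $X^*=VW^\top$ with $V^\top V=W^\top W=\Sigma:={\rm diag}(\lambda_1,\dots,\lambda_r)$. By (A), $n/L\le\lambda_l\le Ln$. The rows $v_i$ of $V=X^*W\Sigma^{-1}$ have length at most $L^{3/2}$, and so do the rows $w_j$ of $W$. For $A,B\in\bbr^{n\times r}$,
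\begin{equation}\label{pop}
|AW^\top+VB^\top|^2=\langle A,A\Sigma\rangle+\langle B,B\Sigma\rangle+2\langle V^\top A,B^\top W\rangle .
\end{equation}
Since $d/\log n\to\infty$, the following hold with probability tending to one.
\begin{itemize}
\item[(S1)] $|\Omega|=(1+o(1))nd$, and each row and column has at most $2d$ observed entries. Also $\sum_{j:i\sim j}w_jw_j^\top\succeq cdI$ for all $i$, and $\sum_{i:i\sim j}v_iv_i^\top\succeq cdI$ for all $j$. This is Bernstein's inequality with a union bound.
\item[(S2)] The indicator matrix of $\Omega$ differs from $p{\bf 1}{\bf 1}^\top$ by at most $C\sqrt d$ in operator norm \cite[Theorem 5.2]{lr}.
\item[(S3)] $|P_\Omega X|^2=(1+o(1))p|X|^2$, uniformly over matrices $X=AW^\top+VB^\top$ \cite[Theorem 4.1]{cr}.
\end{itemize}

The following lemma says that a nearly stationary point close to $X^*$ is nearly optimal among all matrices of rank at most $r$.

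\begin{lemma}\label{lem-glob}
Let $\bar V,\bar W$ be random $n\times r$ matrices whose rows differ from those of $V,W$ by $o_p(1)$, uniformly. Suppose that $E:=P_\Omega(\hat Y-\bar V\bar W^\top)$ satisfies $\|E\|=o_p(d)$, and put $g:=(E\bar W,E^\top\bar V)$. Then, with probability tending to one,
\[
0\le|E|^2-\inf_{\rank X\le r}F(X)\le C|g|^2/d .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-glob}}
The first inequality is clear. For the second, it suffices to consider $X$ of rank at most $r$ with $F(X)\le F(X^*)$. All $o(\cdot)$ terms below are uniform over such $X$, on an event of probability tending to one.

{\em Step 1: most entries of $X$ are close to those of $X^*$.}
Fix $\theta\in(0,1)$. Put $h:=\theta^3/(4\sigma)$ and $M:=(2+4\sigma^2)^{1/2}$. Partition $\bbr$ into cells: the two half-lines $|t|>M$, and finitely many intervals of length at most $h$, each inside $[-\theta,\theta]$ or disjoint from it. For a bounded cell $I$ choose $t_I\in I$ and set $\psi_I(z):=\inf_{t\in I}t^2-2t_Iz-2h|z|$. For a half-line set $\psi_I(z):=M^2/2-2z^2$. Then $t^2-2tz\ge\psi_I(z)$ for $t\in I$. Also $\E\psi_I(\e_{ij})\ge-2h\sigma$ for every cell, and $\E\psi_I(\e_{ij})\ge\theta^2-2h\sigma$ for cells outside $[-\theta,\theta]$.

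Fix an array of cells $(I_{ij})$, more than $\theta n^2$ of which lie outside $[-\theta,\theta]$. The sum $\sum_{i,j}{\bf 1}\{i\sim j\}\psi_{I_{ij}}(\e_{ij})$ has mean at least $\theta^3nd/2$. Its terms are independent, with $l$th absolute moments at most $p\,l!\,C_\theta^l$. By Bernstein's inequality it is positive except with probability $e^{-c_\theta nd}$.

The array of cells containing the entries of $X-X^*$ is determined by the signs of $C_\theta n^2$ quadratic polynomials in the $2nr$ entries of the factors of $X$. By Warren's bound \cite{alon}, $a$ quadratic polynomials in $b\le a$ variables have at most $(Ca/b)^b$ sign patterns, zeros included. So at most $(C_\theta n)^{2nr}=e^{o(nd)}$ arrays occur. The above sum is a lower bound for $F(X)-F(X^*)$. Hence, with probability tending to one, every $X$ under consideration has at most $\theta n^2$ entries with $|X_{ij}-X^*_{ij}|>\theta$. By a diagonal argument this also holds for a sequence $\theta=\theta_n\to0$. Call these entries exceptional.

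{\em Step 2: choice of factors.}
Draw lists $I_0$ and $J_0$ of $r$ row and $r$ column indices, independently and uniformly. By the Cauchy--Binet formula, $\E(\det V_{I_0})^2=r!\det(\Sigma/n)\ge c$, and likewise for $W_{J_0}$. The determinants are bounded, so with probability at least $c$ both have absolute value at least $c$. With probability $1-o(1)$, the block $I_0\times J_0$ has no exceptional entry and each chosen row and column has at most $\sqrt{\theta_n}\,n$ of them. Fix a choice with all these properties. Then $X_{I_0J_0}=V_{I_0}W_{J_0}^\top+o(1)$ has a bounded inverse. As $\rank X\le r$, we have $X=V'W'^\top$ with
\[
V':=X_{\cdot J_0}W_{J_0}^{-\top},\qquad W'^\top:=W_{J_0}^\top X_{I_0J_0}^{-1}X_{I_0\cdot}\,.
\]
Applied to $X^*$, these formulas return $V$ and $W$. So $v_i'=v_i+o(1)$ on a set $I_1$ of $n-o(n)$ indices, and $w_j'=w_j+o(1)$ for all but $o(n)$ indices. Replace $(V',W')$ by $(V'R,W'R^{-\top})$, where
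\[
R:=\Big(\sum_{i\in I_1}v_iv_i'^\top\Big)^{-1}\sum_{i\in I_1}v_i\bar v_i^\top=I+o(1).
\]
Let $A:=V'-\bar V$ and $B:=W'-\bar W$, with rows $a_i$ and $b_j$. All but $o(n)$ of these rows are $o(1)$, including $a_i$ for $i\in I_1$. Moreover
\begin{equation}\label{gauge}
\sum_{i\in I_1}v_ia_i^\top=0 .
\end{equation}

{\em Step 3: discarding a few rows and columns.}
Put $\alpha_i:=\min\{|a_i|^2,1\}$, $\beta_j:=\min\{|b_j|^2,1\}$ and $Q:=\sum\alpha_i+\sum\beta_j=o(n)$. As $\sum\alpha_i^2+\sum\beta_j^2\le Q$, (S2) gives
\begin{equation}\label{mix}
\sum_{i\sim j}\alpha_i\beta_j\le pQ^2+C\sqrt d\,Q=o(dQ),\qquad \sum_i\Big(\sum_{j:i\sim j}\beta_j-p\sum_j\beta_j\Big)^2\le CdQ .
\end{equation}
Call row $i$ large if $|a_i|>1$, and small otherwise. Discard a large row if $\sum_{j:i\sim j}\beta_j>c_2d$, where $c_2$ is a small constant fixed below. Treat the columns symmetrically. Since $pQ=o(d)$, the second bound in \eqref{mix} shows that at most $CQ/d$ rows and columns are discarded. Let $I$ and $J$ be the retained ones. Then
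\[
Q':=\sum_{i\in I}|a_i|^2+\sum_{j\in J}|b_j|^2\ge Q-CQ/d\ge Q/2 .
\]

{\em Step 4: quadratic growth.}
Let $\Delta:=X-\bar V\bar W^\top$, so that $\Delta_{ij}=a_i^\top\bar w_j+\bar v_i^\top b_j+a_i^\top b_j$. For a large row $i$ and any $j$,
\[
{\bf 1}\{j\text{ small}\}\Delta_{ij}^2\ge\tfrac12(a_i^\top\bar w_j)^2-C|a_i|^2\beta_j .
\]
If $i$ is retained, the sum over its observed entries is at least $cd|a_i|^2$ by (S1), provided $c_2$ is small. The same holds for retained large columns.

Let $A^0,B^0$ be $A,B$ with the rows longer than one set to zero. For all $i,j$,
\[
{\bf 1}\{i,j\text{ small}\}\Delta_{ij}^2\ge\tfrac12(A^0\bar W^\top+\bar VB^{0\top})_{ij}^2-C\alpha_i\beta_j .
\]
Sum over $\Omega$. By (S1), (S3) and \eqref{mix}, the sum is at least $\frac p5|A^0W^\top+VB^{0\top}|^2-o(dQ)$. The rows in $I_1$ are small, so by \eqref{gauge} only $o(n)$ rows contribute to $V^\top A^0$. Thus $|V^\top A^0|=o(\sqrt n)|A^0|$, and \eqref{pop} gives $|A^0W^\top+VB^{0\top}|^2\ge cn(|A^0|^2+|B^0|^2)$.

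The three groups of entries just used are disjoint subsets of $\Omega_1:=\Omega\cap(I\times J)$. Adding their contributions,
\begin{equation}\label{growth}
\sum_{\Omega_1}\Delta_{ij}^2\ge cdQ' .
\end{equation}

{\em Step 5: conclusion.}
We have $|E|^2-F(X)=\sum_\Omega(2E_{ij}\Delta_{ij}-\Delta_{ij}^2)$. Each term is at most $E_{ij}^2$. So the discarded rows and columns contribute at most $\|E\|^2CQ/d=o(dQ')$. Deleting them changes $E\bar W$ and $E^\top\bar V$, in the retained rows, by at most $C\|E\|\sqrt{Q/d}$ in Frobenius norm. Therefore
\[
\sum_{\Omega_1}E_{ij}\Delta_{ij}\le2\sqrt{Q'}\big(|g|+C\|E\|\sqrt{Q/d}\big)+\|E\|Q'=2|g|\sqrt{Q'}+o(dQ').
\]
With \eqref{growth}, this gives $|E|^2-F(X)\le4|g|\sqrt{Q'}-cdQ'\le C|g|^2/d$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th-mc}}
We build a nearly stationary point, evaluate $F$ there, and apply Lemma \ref{lem-glob}. Fix $\Omega$ satisfying (S1)--(S3), and regard $\e$ as a matrix supported on $\Omega$. Put $\omega:=s^2\kappa$, which is of order $ns^4/d$.

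{\em Step 1: the linearized model.}
For $\xi=(A,B)\in\bbr^{n\times r}\times\bbr^{n\times r}$ define
\[
\J\xi:=P_\Omega(AW^\top+VB^\top),\quad D(\xi):=P_\Omega(AB^\top),\quad \G:=\J^\top\J,\quad \G_0\xi:=p(A\Sigma,B\Sigma).
\]
Without $P_\Omega$, the map $\J$ has kernel $\{(VR,-WR^\top):R\in\bbr^{r\times r}\}$. Its nonzero squared singular values are then the nonzero eigenvalues of $X\mapsto XWW^\top+VV^\top X$, and lie in $[\lambda_r,2\lambda_1]$. By (S3), $\G$ has this same kernel, has rank $r(2n-r)$, and has its nonzero eigenvalues in $[cd,Cd]$.

By (S3) and \eqref{pop}, $\G-\G_0$ is the sum of an operator of norm $o(d)$ and one of norm $O(d)$ and rank at most $2r^2$. So $|\G-\G_0|=o(d\sqrt n)$. Let $\G^+$ be the pseudoinverse, $\cS:=(\G^+)^{1/2}$ and $\cS_0:=\G_0^{-1/2}$. The function $t^{-1/2}$, extended by $0$ at $0$, has Lipschitz constant $Cd^{-3/2}$ on $\{0\}\cup[cd,Cd]$. Expanding in the two eigenbases shows that the same constant applies to symmetric matrices in Frobenius norm. Hence
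\begin{equation}\label{sqrt}
|\cS-\cS_0|=o(\sqrt{n/d}),\qquad \|\cS\|+\|\cS_0\|\le C/\sqrt d .
\end{equation}

Put $\xi_1:=\G^+\J^\top\e$ and $U:=\e-\J\xi_1$. These are independent and Gaussian, and $S_n:=|U|^2/s^2\sim\chi^2_k$. Also $\J^\top U=0$, that is, $UW=0$ and $U^\top V=0$. On an enlarged probability space, $\xi_1=s\cS\zeta$ with $\zeta$ standard normal and independent of $U$. By (S1) and \cite[Theorem 3.1]{bvh}, $\E\|\e\|\le Cs(\sqrt d+\sqrt{\log n})$. Jensen's inequality gives $\E\|U\|\le\E\|\e\|$. By Gaussian concentration, with probability tending to one,
\begin{equation}\label{U}
\|U\|\le Cs\sqrt d,\qquad |U|^2=(1+o(1))s^2n^2p .
\end{equation}

{\em Step 2: the second-order correction.}
For a matrix $X$ let $\cE_X(A,B):=(XB,X^\top A)$. This operator is symmetric with norm $\|X\|$. The operator $\cE:=\cE_U$ vanishes on $\ker\G$, so its range lies in that of $\G$. Define
\[
\xi_2:=\G^+\cE\xi_1,\qquad \xi=(A,B):=\xi_1+\xi_2,\qquad \xi_0:=s\cS_0\zeta,\qquad D:=D(\xi),
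\]
and note that $\G\xi_2=\cE\xi_1$. In this step we condition on $U$ satisfying \eqref{U}. Then $\|\G^+\cE\|\le Cs/\sqrt d$. The vectors $\xi_0,\xi_1,\xi_2,\xi$ are centered and jointly Gaussian, each with covariance at most $(Cs^2/d)I$. In particular, all their rows are $O_p(\sqrt{\log n/d})=o_p(1)$, uniformly. By \eqref{sqrt},
\begin{equation}\label{small}
\E|\xi_2|^2\le C\omega/d,\qquad \E|\xi-\xi_0|^2=o(ns^2/d).
\end{equation}
We need three estimates:
\begin{equation}\label{three}
|D|^2=(1+o_p(1))\omega,\qquad |\J\xi_2|^2=(2+o_p(1))\omega,\qquad |\J^\top D|^2=O_p(\omega).
\end{equation}

For the first, the rows of $\xi_0$ are independent $\N(0,s^2(p\Sigma)^{-1})$ vectors. Thus
\[
\E|D(\xi_0)|^2=|\Omega|s^4p^{-2}\tr\Sigma^{-2}=(1+o(1))\omega .
\]
Each of the $|\Omega|$ squared entries is correlated with at most $4d$ others. So the variance is at most $C|\Omega|d(s^2/d)^4\le C\omega^2/n$. Fourth moments of Gaussian vectors are bounded by a constant times the squared second moments. Hence (S1) and \eqref{small} give $\E|D-D(\xi_0)|^2\le Cd\,(s^2/d)\,\E|\xi-\xi_0|^2=o(\omega)$.

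For the second, $|\J\xi_2|^2=s^2|\cS\cE\cS\zeta|^2$. We have $\cS_0\cE\cS_0(A',B')=p^{-1}(UB'\Sigma^{-1},U^\top A'\Sigma^{-1})$, so
\[
|\cS_0\cE\cS_0|^2=2p^{-2}|U|^2\,\tr\Sigma^{-2}=(2+o(1))\kappa .
\]
By \eqref{sqrt} and \eqref{U}, $|\cS\cE\cS-\cS_0\cE\cS_0|=o(s\sqrt{n/d})=o(\sqrt\kappa)$. Therefore $|\cS\cE\cS\zeta|^2$ has mean $(2+o(1))\kappa$. Its variance is at most $Cn\|\cS\cE\cS\|^4\le C\kappa^2/n$.

For the third, $\J^\top D=(DW,D^\top V)$. Row $i$ of $DW$ is $(\sum_{j:i\sim j}w_jb_j^\top)a_i$, where $a_i,b_j$ are the rows of $A,B$. The entries of the matrix in parentheses are centered Gaussian with variance at most $Cs^2$. Thus $\E|DW|^2\le Cns^4/d$, and likewise for $D^\top V$.

{\em Step 3: the value of $F$.}
Let $\bar V:=V+A$ and $\bar W:=W+B$. The residual is $E=U-\J\xi_2-D$. We have $\langle U,\J\xi_2\rangle=0$, $2\langle U,D\rangle=\langle\xi,\cE\xi\rangle$ and $\langle\xi_2,\cE\xi_1\rangle=|\J\xi_2|^2$. Expanding the square gives
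\[
|E|^2=|U|^2-|\J\xi_2|^2+|D|^2-2\langle U,D(\xi_1)\rangle-\langle\xi_2,\cE\xi_2\rangle+2\langle\xi_2,\J^\top D\rangle .
\]
The last two terms are $O_p(\omega/\sqrt d)$ by \eqref{U}--\eqref{three}. Since $U$ and $\xi_1$ are independent, $\E\langle U,D(\xi_1)\rangle^2\le s^2\E|D(\xi_1)|^2\le Cs^2\omega$. By \eqref{three},
\begin{equation}\label{value}
s^{-2}|E|^2=S_n-(1+o_p(1))\kappa+O_p(\sqrt\kappa).
\end{equation}

{\em Step 4: near optimality.}
Let $E':=\J\xi_2+D$. This matrix is supported on $\Omega$, its entries are uniformly $o_p(1)$, and $|E'|^2=O_p(\omega)$. By (S1), $\|E'\|=o_p(d)$, and hence $\|E\|=o_p(d)$. So Lemma \ref{lem-glob} applies. Using $\G\xi_2=\cE\xi_1$,
\[
g=\J^\top E+\cE_E\xi=\cE\xi_2-\J^\top D-\cE_{E'}\xi .
\]
The first two terms have squared norm $O_p(\omega)$. The rows of $\xi$ are uniformly $o_p(1)$, so the Cauchy--Schwarz inequality in each row and (S1) give $|\cE_{E'}\xi|^2=o_p(d)|E'|^2$. Thus $|g|^2/d=o_p(\omega)$, and $T_N=s^{-2}|E|^2+o_p(\kappa)$. With \eqref{value} this proves (i).

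Finally, put $\ell_n:=\kappa/(n\sqrt{2p})$. We have $k=(1+o_p(1))n^2p\to\infty$ and $\kappa/k=O_p(d^{-2})$. By (i),
\[
\frac{T_N-k}{\sqrt{2k}}=\frac{S_n-k}{\sqrt{2k}}-(1+o_p(1))\ell_n+o_p(1).
\]
The first term on the right is asymptotically standard normal, and the standardized critical value tends to $z_\alpha$. This proves (ii). Since $\ell_n$ is of order $1/(Nnp^{3/2})$, applying (ii) along subsequences proves (iii). \hfill$\square$

\end{document}
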